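# What Does One More Good Cost? The Worst-Case Informational Burden of the Replica Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** The informational burden of an economy is the least number of coalitions that, between them, block every feasible allocation outside the core. Liu (2018) showed that it is about one per agent in replicas of a two-type, two-good economy with a common homothetic utility. We determine how far this extends to replica economies with continuous, strictly monotone and strictly convex preferences. With two types and a fixed number $L$ of goods, the burden per agent stays bounded as the population grows, and one family of coalitions serves for all preferences and endowments. The bound must be exponential in $L$: for $L\ge4$, the worst-case burden per agent in the large-population limit lies between $2^{L-4}$ and $2^L$ times a polynomial in $L$. With $T\ge3$ types, $k$ replicas and a fixed number of goods, the burden is $O(k^{T-1})$, and a two-good economy attains this order. A bounded burden per agent is therefore guaranteed for two types, and for no larger number.

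> "The most significant fact about this system is the economy of knowledge with which it operates, or how little the individual participants need to know in order to be able to take the right action."
>
> F. A. Hayek, "The Use of Knowledge in Society" (1945)

## 1 Introduction

A market can grow by gaining more traders, more kinds of traders, or more goods. Each kind of growth creates new opportunities for a group to do better on its own. If unstable allocations are to be challenged, enough of these opportunities must be known to someone.

Liu (2018) makes "enough" precise. A family of coalitions is an *informational covering* if every feasible noncore allocation is blocked by a member of the family. The *minimum informational burden* $\mu$ is the size of the smallest covering. For the $k$-fold replica of Shapley's (1975) economy, she proves that $\mu=2k+1$ when $k\ge3$, and that nobody needs to know about more than two coalitions. She leaves open whether more general economies behave similarly.

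Shapley's economy has two types, two goods and a common homothetic utility. The last assumption makes utility effectively transferable, so that a single inequality decides whether a coalition blocks. In general, a blocking coalition must be able to afford its members' utility levels at every price vector. Different coalitions can fail this test at different prices, and more goods give them more ways to fail.

We answer Liu's question for replica economies with continuous, strictly monotone and strictly convex preferences.

First, her main conclusion extends to every such economy with two types. For a fixed number $L$ of goods, $O(k)$ coalitions suffice, and each agent needs to know about a bounded number of them. The coalitions can be chosen without knowing preferences or endowments (Theorem 1).

Second, the number of coalitions per agent can be exponential in the number of goods. For $L\ge4$, we construct one two-type economy $E$ with

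$$\liminf_{k\to\infty}\frac{\mu(E_k)}{2k}\ \ge\ 2^{L-4}.$$

The upper bound is $2^L$ times a polynomial in $L$, so the base $2$ is exact (Theorem 2 and Corollary 1).

Third, the extension stops at two types. With $T\ge3$ types and a fixed number of goods, the burden is $O(k^{T-1})$, and this order is attained with two goods (Theorem 3).

Section 2 fixes the setting. Section 3 studies which families detect unequal treatment, which is the main difficulty. Section 4 states the theorems, and the Appendix contains the proofs.

### 1.1 Contribution and Related Literature

**Informational coverings.** The closest work is Liu (2018), from which we take the definitions and the question. Her lower bound counts the dimensions of a space of perturbations, and we use a version of that idea. The factor $2^L$ comes from a preliminary step that disables all but an exponentially small fraction of the family.

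**Equal treatment.** Following Edgeworth (1881), Debreu and Scarf (1963) show that unequal treatment is blocked by a coalition made of one worst-off agent of each type. Listing these $k^T$ coalitions, and one coalition of each composition, gives a covering of size $O(k^T)$. We know of no better earlier bound for general preferences. Theorem 1 lowers the exponent to $T-1$, which is optimal.

**Restricted and random blocking.** Mas-Colell (1979) and Barman and Echenique (2019) bound the size of the coalitions needed for approximately competitive outcomes. Mas-Colell (1978) shows that, in large smooth economies, about half of all coalitions block an efficient allocation that is far from competitive. Balcan, Procaccia and Zick (2015) sample coalitions to find payoffs that most coalitions accept. We need a sample that recovers the core exactly, so it must detect arbitrarily small violations.

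**Methods.** The upper bound combines Barthe's (1998) reverse Brascamp–Lieb inequality, the classical cycle lemma (Spitzer 1956), and the sampling method of Haussler and Welzl (1987). Applying Barthe's inequality to functions supported on a half-line, as in Lemma 3, is a standard device of convex geometry. Most of our examples use strictly convex variants of generalized Leontief preferences (see Li and Xue 2013). Designing one preference to cause trouble along a whole sequence of replicas is in the spirit of Shapley (1975) and Aumann (1979).

## 2 Replica Economies and Informational Coverings: An Overview

An economy $E$ has $T\ge2$ types and $L\ge2$ goods. Type $t$ has an endowment $e_t\in\mathbb R^L_+$ and a utility $u_t:\mathbb R_+^L\to\mathbb R$. A utility is *admissible* if it is continuous, strictly increasing and strictly quasiconcave. An economy is admissible if all its utilities are. We repeatedly use the following consequence.

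**(Q)** A convex combination of bundles with positive weights is at least as good as the worst of them, and strictly better unless they all coincide.

The replica $E_k$ has a set $N_k$ of $n=Tk$ agents, with $k$ of each type. We write $x(S)=\sum_{i\in S}x_i$. The symbol $\mathbf 1$ denotes a vector of ones, and $\ll$ denotes strict inequality in every coordinate. The *profile* of a coalition lists its number of members of each type. A coalition is *balanced* if these numbers are equal.

An allocation $x$ is *feasible* if $x(N_k)\le e(N_k)$, and *exact* if equality holds. It has *equal treatment* if agents of the same type receive the same bundle. A coalition $S$ *blocks* $x$ if there are bundles $(y_i)_{i\in S}$ with $y(S)\le e(S)$ that make all members weakly better off and one strictly better off.

The *core* consists of the feasible allocations that no coalition blocks. Core allocations are exact. They also have equal treatment: otherwise, by (Q), one worst-off agent of each type could together block by consuming their types' average bundles.

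**Definition 1 (Informational burden; Liu 2018).** A family $\mathcal K$ of coalitions is an *informational covering* of $E_k$ if each feasible noncore allocation is blocked by some $S\in\mathcal K$. The smallest size of a covering is $\mu(E_k)$.

Each coalition in a covering counts as one *premise*, to be held by one of its members. We do not count information about preferences. In all our lower bounds, the agents share one utility function.

## 3 Detecting Unequal Treatment

### 3.1 A motivating example

In Shapley's economy, a cycle of $2k$ cross-type pairs detects all unequal treatment. Here is why pairs can fail elsewhere.

Suppose that bundles are valued at two price vectors, and that nobody accepts a bundle that is cheaper than her current one at either of them. Begin at an exact equal-treatment allocation. Single out one agent of each type, and change the two values of each bundle as follows.

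| | Type 1 | Type 2 |
|---|---|---|
| The agent singled out | $-(k-1)(1,k)$ | $-(k-1)(k,1)$ |
| Every other agent | $(1,k)$ | $(k,1)$ |

The changes sum to zero, and can be scaled down at will. Every cross-type pair, except the pair singled out, now consumes more than its endowment is worth at one of the two price vectors. Such a pair cannot block. Since any pair could have been singled out, all $k^2$ pairs are needed if pairs are to detect unequal treatment.

### 3.2 When a family fails

In this subsection $T=2$. The next definition isolates what the example used.

**Definition 2 (Witness).** A *witness* against a family $\mathcal K$ is a list of vectors $z_i\in\mathbb R^L$, $i\in N_k$, not all zero, such that:

1. the vectors sum to zero within each type;
2. any two vectors of the same type are equal or ordered by $\ll$;
3. $z(S)$ has a positive coordinate for every balanced $S\in\mathcal K\setminus\{N_k\}$.

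**Proposition 1 (One economy realizes the witnesses).** Let $L\ge2$, $e_1=(1,0,\dots,0)$ and $e_2=(0,1,\dots,1)$.

(i) There is a common admissible utility such that, for every $k$, no family with a witness is a covering of $E_k$.

(ii) For any single $k$, the same holds with a common admissible utility that is smooth and strictly concave.

**Proposition 2 (Small families have witnesses).** Let $L\ge4$ and $0<\varepsilon<1$. For all sufficiently large $k$, every family of at most $(1-\varepsilon)2^{L-3}k$ coalitions has a witness.

The proof gives the two types different jobs. A random ranking of type 2 supplies $L-2$ coordinates, which disable all but about a fraction $2^{2-L}$ of the family. Fewer than $k/2$ coalitions remain. Linear algebra on type 1 disables these with the last two coordinates.

### 3.3 When a family succeeds

Now let $T\ge2$ be arbitrary and $k\ge2$. A *ranking* orders the agents within each type. For $f\in\mathbb R^{N_k}$, let $f[t,r]$ be the sum of $f$ over the $r$ lowest-ranked agents of type $t$.

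**Definition 3 (Certificate).** Fix a ranking and vectors $z_i\in\mathbb R^L$ with $z(N_k)=0$. A *certificate* for a coalition $S$ is a vector $w\gg0$ in $\mathbb R^{N_k}$ such that $\sum_iw_iz_i=0$ and, for each type $t$,

$$w[t,k]=1_S[t,k],\qquad w[t,r]<1_S[t,r]\quad(0<r<k).$$

A certificate lets each member of $S$ consume a mixture of the bundles of agents ranked at least as high as she is.

**Proposition 3 (Certificates yield blocking).** Let $x$ be an exact allocation without equal treatment in an admissible replica economy. Rank each type from worst off to best off, and put $z_i=x_i-e_i$. Then every coalition with a certificate blocks $x$.

A *half coalition* has $\lfloor k/2\rfloor$ members of each type.

**Proposition 4 (Few coalitions supply all certificates).** For each $T$ there is a constant $C_T$ with the following property. For every $L\ge2$ and all sufficiently large $k$, there is a family of at most $C_TL^{20T+2}2^Lk$ half coalitions such that, for every ranking and all $z_i\in\mathbb R^L$ with $z(N_k)=0$, some member has a certificate.

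The reason for the factor $2^L$ is geometric. The directions that shift weight toward higher ranks contain an orthant. Any orthogonal projection of an orthant onto $L$ dimensions has Gaussian measure at least $2^{-L}$. Up to a polynomial factor, this bounds from below the chance that a random half coalition can balance its $L$ resource constraints by such a shift.

## 4 The Worst-Case Informational Burden

### 4.1 One covering for all preferences

Define

$$A_T(k)=\{a\in\{0,\dots,k\}^T:\ \min_ta_t=0,\ \gcd(a_1,\dots,a_T)=1\},\qquad \Phi_T(k)=|A_T(k)|.$$

Then $\Phi_2(k)=2$. For $T\ge3$, the classical density of primitive lattice points gives $\Phi_T(k)\sim Tk^{T-1}/\zeta(T-1)$.

**Theorem 1 (A universal covering).** For each $T\ge2$ there is a constant $C_T$ such that, for every $L\ge2$ and all $k\ge k_0(T,L)$, a single family of at most

$$\Phi_T(k)+C_TL^{20T+2}\,2^Lk$$

coalitions is a covering of $E_k$ for every admissible economy $E$ with $T$ types and $L$ goods. When $T=2$, the premises can be distributed so that each agent holds $O(L^{42}2^L)$ of them.

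The family consists of the half coalitions of Proposition 4, the grand coalition, and one coalition of profile $k\mathbf 1-a$ for each $a\in A_T(k)$. For two types, the last group is Liu's pair of almost-grand coalitions.

### 4.2 The number of goods

**Theorem 2 (Exponential burden per agent).** Let $L\ge4$.

(i) There is a two-type economy $E$ with $L$ goods and a common admissible utility such that
$$\liminf_{k\to\infty}\mu(E_k)/k\ge2^{L-3}.$$

(ii) For each $\varepsilon>0$ and each sufficiently large $k$, there is a two-type economy with $L$ goods and $\mu(E_k)\ge(1-\varepsilon)2^{L-3}k$ whose common admissible utility is smooth and strictly concave. This economy may depend on $k$.

Let $\bar\mu(T,L,k)$ be the largest value of $\mu(E_k)$ over admissible economies with $T$ types and $L$ goods. Theorems 1 and 2 give the following.

**Corollary 1 (The exact exponential rate).** There is an absolute constant $C$ such that, for every $L\ge4$,

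$$2^{L-4}\le\liminf_{k\to\infty}\frac{\bar\mu(2,L,k)}{2k}\le\limsup_{k\to\infty}\frac{\bar\mu(2,L,k)}{2k}\le CL^{42}\,2^L.$$

Thus two premises per agent can already be too few with six goods. The lower bound allows the covering to be tailored to the economy, while the upper bound uses one covering for all economies. In the worst case, tailoring saves at most a polynomial factor in $L$.

### 4.3 The number of types

**Theorem 3 (Superlinear burden with three or more types).** Let $T\ge3$.

(i) There are a constant $c>0$ and an economy $E$ with $T$ types, two goods and a common admissible utility such that $\mu(E_k)\ge ck^{T-1}$ for all $k$.

(ii) For each $k$, there is an economy with $T$ types and $T$ goods such that $\mu(E_k)\ge\Phi_T(k)$. Each type owns one unit of a different good. The common admissible utility, which may depend on $k$, is strictly concave and homothetic.

Part (ii) keeps Liu's assumptions apart from the numbers of types and goods. With Theorem 1, it gives $\bar\mu(T,T,k)=\Phi_T(k)+O(k)$. In particular,

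$$\bar\mu(3,3,k)\sim\frac{18}{\pi^2}\,k^2.$$

These lower bounds concern the worst case, and those of Section 4.2 require $k$ to be large relative to $L$. Our universal covering is found by random sampling. We leave open an explicit construction and the correct polynomial factor in Corollary 1.

## Appendix: Proofs

Put $M=\frac12I+\frac1{2L}\mathbf 1\mathbf 1^\top$, an $L\times L$ matrix whose rows serve as price vectors. It is invertible and satisfies $M\mathbf 1=\mathbf 1$. Its entries are at least $1/(2L)$, and its columns have Euclidean norm at most $1$.

A common utility $u$ *pins* an exact allocation $x$ if $u(y)\ge u(x_i)$ implies $My\ge Mx_i$, for every agent $i$ and bundle $y$. A coalition $S$ is *in deficit* at $x$ if $M(x(S)-e(S))$ has a positive coordinate.

**Lemma 1 (Pinned allocations).** Suppose that a continuous $u$ pins $x$.

(a) The only feasible allocation that everyone weakly prefers to $x$ is $x$ itself.

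(b) Let $u^\nu\to u$ locally uniformly and $x^\nu\to x$. For large $\nu$, no coalition in deficit at $x$ blocks $x^\nu$ under $u^\nu$. In particular, none blocks $x$ under $u$.

*Proof.* (a) For such an allocation $y$, the vectors $M(y_i-x_i)$ are nonnegative and have nonpositive sum. Hence they vanish.

(b) If $S$ blocks infinitely often, a subsequence of its blocking bundles converges to some $y$ with $y(S)\le e(S)$ and $u(y_i)\ge u(x_i)$. Then $Mx(S)\le My(S)\le Me(S)$, so $S$ is not in deficit. ∎

A *path* is a Lipschitz map $\gamma:\mathbb R\to\mathbb R^L$ such that:

- the coordinates of $\gamma(\tau)$ have mean $\tau$, and $\gamma(\tau)=\tau\mathbf 1$ outside $[0,1]$;
- $\gamma'\gg0$ almost everywhere, and $\psi=1/\min_l\gamma_l'$ is integrable on $[0,1]$.

**Lemma 2 (A utility from a path).** For every path there is an admissible utility that pins each exact allocation whose vectors $Mx_i$ all lie on the path.

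*Proof.* The function $\varphi(y)=\sqrt{1+\|y\|^2}-1$ is strictly convex and satisfies $\|\nabla\varphi\|\le\min\{1,\sqrt{2\varphi}\}$. Put

$$K=1+\int_0^1\psi,\qquad\kappa_0=(4KL)^{-2},\qquad\kappa(\tau)=\kappa_0\Big(1+\int_{[0,1]\cap(-\infty,\tau]}\psi\Big).$$

Then $L\kappa\le\sqrt{\kappa_0}\le1/4$. Define

$$F_l(x,\tau)=(Mx)_l-\gamma_l(\tau)-\kappa(\tau)\,\varphi(Mx-\gamma(\tau)),\qquad F=\min_lF_l.$$

Each $F_l$ is strictly concave in $x$, with partial derivatives at least $1/(2L)-\kappa>0$. It is locally absolutely continuous in $\tau$. Since $\|\gamma'\|\le L$, for almost every $\tau\in[0,1]$ we have

$$\partial_\tau F_l\le-\frac1\psi-\kappa_0\psi\varphi+\sqrt{2\kappa_0\varphi}\le-\frac1{2\psi}<0,$$

by the arithmetic–geometric mean inequality. Outside $[0,1]$ we have $\partial_\tau F_l\le-1+L\kappa\le-1/2$.

Thus $F(x,\cdot)$ has a unique zero $u(x)$, and $u(x)-\tau$ has the sign of $F(x,\tau)$. Since $F$ is continuous, strictly increasing and strictly concave in $x$, the utility $u$ is admissible.

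If $Mx=\gamma(\tau)$, then $u(x)=\tau$. If also $u(y)\ge\tau$, then $F(y,\tau)\ge0$, and so $My\ge\gamma(\tau)=Mx$. ∎

### Proof of Proposition 1

**(i)** Enumerate the countably many pairs $(k,\mathcal K)$ that have a witness, and choose a witness for each. Give the $m$-th pair a closed interval $J_m\subset(1/3,1/2)$ with midpoint $c_m$. Take these intervals disjoint, of positive length, and accumulating only at $1/3$.

For the $m$-th witness $z$ and a small $\varepsilon_m>0$, define an exact allocation $x$ by

$$Mx_i=\begin{cases}c_m\mathbf 1+\varepsilon_mz_i&\text{for type 1},\\(1-c_m)\mathbf 1+\varepsilon_mz_i&\text{for type 2}.\end{cases}$$

On $J_m$, let $\gamma$ be the polygonal curve that starts on the diagonal, visits the type-1 points in increasing order, and ends on the diagonal. Parametrize it by the mean of its coordinates. Do the same for type 2 on $1-J_m$, and put $\gamma(\tau)=\tau\mathbf 1$ outside all these intervals.

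As $\varepsilon_m\to0$, the two outer segments of each polygon approach the diagonal direction. The inner segments keep fixed, strictly positive directions and shrink to a point. We may therefore choose $\varepsilon_m$ so that the bundles are positive, $\gamma'\gg0$ on all segments, and $\psi$ has integral at most $2|J_m|$ on each of the two intervals. Then $\gamma$ is a path, and Lemma 2 gives one utility that pins all these allocations.

For a coalition with profile $(s_1,s_2)$,

$$M(x(S)-e(S))=(s_1-s_2)(c_m\mathbf 1-Me_1)+\varepsilon_mz(S).$$

The first coordinate of $c_m\mathbf 1-Me_1$ is negative and the second is positive. So, provided that $\varepsilon_m$ was chosen small enough, every unbalanced coalition is in deficit. Every balanced $S\in\mathcal K\setminus\{N_k\}$ is in deficit by Definition 2.

By Lemma 1, neither these coalitions nor $N_k$ block $x$. But $x$ lacks equal treatment, so it is outside the core.

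**(ii)** For a fixed $k$, only finitely many of these allocations occur. Their distinct vectors $Mx_i$ form a chain $y^1\ll\dots\ll y^p$. Let $f_l:\mathbb R\to\mathbb R$ interpolate the values $f_l(y_l^j)=-\lambda^j$ linearly, with its first and last pieces extended. For small $\lambda>0$, each $f_l$ is concave and strictly increasing. The utility $u^0(x)=\min_lf_l((Mx)_l)$ pins all the allocations in question.

Convolve $u^0$ with a smooth probability density supported in the ball of radius $1/\nu$, and subtract $\nu^{-1}\sum_l\exp(-x_l)$. The resulting utilities $u^\nu$ are smooth, strictly concave and strictly increasing. They converge locally uniformly to $u^0$.

For each of the finitely many allocations $x$, choose an allocation $x^\nu$ that is Pareto optimal and weakly preferred to $x$ by everyone under $u^\nu$. Lemma 1(a), applied to limit points, gives $x^\nu\to x$. For large $\nu$, the allocation $x^\nu$ therefore lacks equal treatment. By Pareto optimality and Lemma 1(b), no member of the corresponding family blocks it. ∎

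### Proof of Proposition 2

We may assume that all members of the family are balanced, nonempty and different from $N_k$.

*Step 1: Type 2 disables most coalitions.* Rank type 2 uniformly at random. Take integers $1=d_1<\dots<d_{L-3}$, to be chosen independently of $k$, and put $d_{L-2}=k-1$. Let $D_l$ consist of the $d_l$ lowest-ranked agents of type 2. For $l\le L-2$, let $g^l$ equal $d_l/k-1_{D_l}$ on type 2 and zero on type 1.

Say that $S$ *survives* if $g^l(S)\le0$ for all $l\le L-2$. If $S$ contains a fraction $\theta\in(0,1)$ of each type, survival means that $|S\cap D_l|\ge\theta d_l$ for all these $l$. It implies that $S$ contains the lowest-ranked agent of type 2, omits the highest-ranked one, and satisfies

$$|S\cap(D_l\setminus D_{l-1})|\ge\theta(d_l-d_{l-1})-d_{l-1}\qquad(2\le l\le L-3).\tag{1}$$

These conditions involve $d_{L-3}+1$ ranks. Filling those ranks with replacement changes their probability by at most $(d_{L-3}+1)^2/k$ and makes the conditions independent. The first two then have joint probability $\theta(1-\theta)\le1/4$.

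If $\theta(1-\theta)\le2^{2-L}$, we need nothing more. For all other $\theta$, the Berry–Esseen theorem bounds the probability of the $l$-th condition in (1) by

$$\frac12+O\Big(\frac{2^{L/2}d_{l-1}}{\sqrt{d_l-d_{l-1}}}\Big).$$

Choose the $d_l$ to grow fast enough, and then take $k$ large. Every coalition then survives with probability at most $(1+\varepsilon)2^{2-L}$. The expected number of survivors is at most $(1-\varepsilon^2)k/2$. Fix a ranking with fewer than $k/2$ survivors.

*Step 2: Type 1 disables the rest.* Let $W$ be the space of vectors supported on type 1 that sum to zero over that type and over each survivor. Then $\dim W+1>k/2$.

Call two type-1 agents equivalent if every vector in $W$ takes the same value at both. The vectors constant on equivalence classes include $W$ and the constants, so there are more than $k/2$ classes. Some class is therefore a singleton $\{i^*\}$. A generic $\delta\in W$ takes at $i^*$ a value that it takes at no other type-1 agent.

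Let $\chi$ equal $1_{\{i^*\}}-1/k$ on type 1 and zero on type 2. Put

$$g^{L-1}=\delta+\eta\chi,\qquad g^L=\delta-\eta\chi.$$

For small $\eta>0$, both vectors order type 1 exactly as $\delta$ does. Each survivor has $\delta(S)=0$ and $\chi(S)\in\{-\theta,1-\theta\}$. Hence one of $g^{L-1}(S)$ and $g^L(S)$ is positive.

*Step 3: Conclusion.* The vectors $g_i=(g_i^1,\dots,g_i^L)$ satisfy conditions 1 and 3 of Definition 2. Within each type they are weakly ordered and not all equal. Put $z_i=g_i+\eta'(\sum_lg_i^l)\mathbf 1$. For small $\eta'>0$, conditions 1 and 3 persist, and distinct vectors of the same type become strictly ordered. ∎

### Proof of Proposition 3

Fix a type $t$ and identify its agents with their ranks. Agent 1 belongs to $S$, because $1_S[t,1]>w[t,1]>0$.

For small $\eta>0$, the vectors $1_S-\eta k1_{\{1\}}$ and $w-\eta\mathbf 1$ are nonnegative on this type. They have equal totals, and the first has weakly larger partial sums. Matching their masses in increasing order gives a nonnegative matrix $(\pi_{ij})$ with these row and column sums, respectively, and with $\pi_{ij}=0$ for $j<i$. Add $\eta$ to each entry of the first row. The row sums become $1_S$ and the column sums become $w$.

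Do this for every type, and give $i\in S$ the bundle $y_i=\sum_j\pi_{ij}x_j$. Then

$$y(S)=\sum_jw_jx_j=\sum_jw_je_j=e(S).$$

By (Q), nobody loses. In a type that is treated unequally, agent 1 receives a mixture of all the bundles of her type, and strictly gains. ∎

### Proof of Proposition 4

We use two published inequalities.

**Barthe's inequality** (Barthe 1998). Let unit vectors $v_\nu\in\mathbb R^L$ and numbers $c_\nu>0$ satisfy $\sum c_\nu v_\nu v_\nu^\top=I$. For every nonnegative integrable $g$ on $\mathbb R$,

$$\int^*_{\mathbb R^L}\sup\Big\{\prod_\nu g(t_\nu)^{c_\nu}:y=\sum_\nu c_\nu t_\nu v_\nu\Big\}\,dy\ \ge\ \Big(\int g\Big)^L,$$

where $\int^*$ is the outer integral.

**The relative deviation bound** (a special case of Anthony and Shawe-Taylor 1993; see Cortes, Greenberg and Mohri 2013 for a full proof). Consider a class of events in a finite probability space, each of probability at least $q$. Suppose that the class cuts out at most $\Delta$ subsets of any $2m$ points, and make $m$ independent draws. The probability that some event in the class contains fewer than $qm/2$ draws is at most $4\Delta e^{-qm/16}$.

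**Lemma 3 (Projected orthants).** Let $O$ be the cone generated by an orthonormal basis $(f_\nu)$ of a Euclidean space. Let $\Pi$ be the orthogonal projection onto an $L$-dimensional subspace $V$. Then

$$Z=\{\Pi\beta:\beta\in O,\ \|\beta\|\le\sqrt{2L}\}$$

has standard Gaussian measure at least $2^{-L-1}$ in $V$.

*Proof.* Put $c_\nu=\|\Pi f_\nu\|^2$ and $v_\nu=\Pi f_\nu/\sqrt{c_\nu}$, omitting zero terms. Then $\sum c_\nu v_\nu v_\nu^\top$ is the identity on $V$, and $\sum c_\nu=L$. Let

$$\rho(y)=\inf\{\|\beta\|:\beta\in O,\ \Pi\beta=y\}\in[\|y\|,\infty].$$

If $y=\sum c_\nu t_\nu v_\nu$ with all $t_\nu\ge0$, the choice $\beta=\sum\sqrt{c_\nu}\,t_\nu f_\nu$ gives $\rho(y)^2\le\sum c_\nu t_\nu^2$. Apply Barthe's inequality to the standard normal density restricted to $[0,\infty)$. It yields

$$(2\pi)^{-L/2}\int_Ve^{-\rho(y)^2/2}\,dy\ge2^{-L}.$$

The volume of $\{\rho\le r\}$ is proportional to $r^L$. So, under the probability density proportional to $e^{-\rho^2/2}$, the variable $\rho^2$ is chi-squared with mean $L$. By Markov's inequality, at least half of the integral comes from $Z=\{\rho^2\le2L\}$. Since $\rho(y)\ge\|y\|$, the claim follows. ∎

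We now prove the proposition. The letter $C$ denotes constants depending only on $T$. Put $j_0=\Lambda L^2$, where $\Lambda$ is a sufficiently large integer depending only on $T$. We take $k$ large with $T$ and $L$ fixed. In Steps 1–3, the ranking and the vectors $z_i$ are fixed.

*Step 1: Bands.* Let $J$ be the largest integer with $(J+1)^5\le k/2$. Cut each type after the ranks $j^5$ and $k-j^5$, for $j_0\le j\le J$. We call the resulting intervals *bands* and label them as follows.

- The first and last are the *end bands*, with label $j_0$. All others are *inner*.
- For $j_0<j\le J$, the band $((j-1)^5,j^5]$ and its mirror image have label $j$.
- The middle band has label $J$.

Each label occurs at most $3T$ times. A band $I$ with label $j$ satisfies $j^4\le|I|\le j^5$, and $|I|\le25j^4$ if it is inner.

Let $U\subset\mathbb R^{N_k}$ consist of the vectors that are constant on bands and sum to zero in each type. For each cut $r$ in a type, take the vector equal to $-1/r$ on its first $r$ ranks, $1/|I|$ on the next band $I$, and zero elsewhere. After normalization, these vectors form an orthonormal basis $(f_\nu)$ of $U$. Let $O$ be the cone they generate. Every $\beta\in O$ satisfies $\beta[t,r]\le0$ for all $t$ and $r$.

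Choose an $L$-dimensional subspace $V\subset U$ containing the orthogonal projections onto $U$ of the $L$ vectors $(z_{il})_{i\in N_k}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{N_k}$ onto $V$, and let $Z$ be as in Lemma 3. If $\delta\in U$ and $\Pi\delta=0$, then $\sum_i\delta_iz_i=0$.

Let $h_1\in U$ have partial sum $-20j^{9/4}$ at the cuts $j^5$ and $k-j^5$ of each type. Then

$$\|h_1\|^2\le Cj_0^{-1/2}+C\sum_{j>j_0}j^{-3/2}\le Cj_0^{-1/2}.$$

Put $\eta=1/(16L)$, $h_2=\eta\sum_\nu\|\Pi f_\nu\|f_\nu$ and $h=h_1+h_2$. Since $\|h_2\|=\eta\sqrt L$, we have $\|h\|\le1/(8\sqrt L)$ for large $\Lambda$.

Finally, put $\theta=\lfloor k/2\rfloor/k\in[1/3,1/2]$ and $\sigma^2=\theta(1-\theta)$. For a half coalition $S$, let $\xi=(1_S-\theta\mathbf 1)/\sigma$. Let $\bar\xi\in U$ be obtained by averaging $\xi$ within bands, so that $\Pi\xi=\Pi\bar\xi$. We use three properties of $S$.

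- It is *regular on a band* $I$ with label $j$ if $|\xi(I')|\le j^{1/4}|I|^{1/2}$ for $I'=I$ and, when $I$ is inner, for every initial segment $I'$ of $I$. It is *regular* if this holds on all bands.
- It is *front-loaded* if $\xi(I')\ge\bar\xi(I')$ for every initial segment $I'$ of an end band.
- It is *$d$-close* if $-\Pi(\xi+h)$ lies within distance $d$ of $Z$.

*Step 2: A regular, front-loaded, $\eta$-close coalition has a certificate.* Write $-\Pi(\xi+h)=\Pi\beta+y$, where $\beta\in O$, $\|\beta\|\le\sqrt{2L}$, $y\in V$ and $\|y\|\le\eta$. Set

$$\delta=\bar\xi+h+\beta+y,\qquad w=\theta\mathbf 1+\sigma\delta.$$

Then $\delta\in U$ and $\Pi\delta=0$. Hence $\sum_iw_iz_i=0$ and $w[t,k]=1_S[t,k]$. Every band has at least $j_0^4$ members, so

$$\|\delta\|_\infty\le j_0^{-7/4}+(\sqrt{2L}+1)j_0^{-2}<1/2.$$

Thus $w\gg0$.

Since $|\langle y,f_\nu\rangle|\le\eta\|\Pi f_\nu\|$, we have $h_2+y\in O$. Therefore

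$$\delta[t,r]\le\bar\xi[t,r]+h_1[t,r].$$

Let $0<r<k$. If $r$ lies in an end band, then $\bar\xi[t,r]\le\xi[t,r]$ and $h_1[t,r]<0$. If $r$ lies in an inner band with label $j$, then

$$\bar\xi[t,r]-\xi[t,r]\le10j^{9/4}<20(j-1)^{9/4}\le-h_1[t,r].$$

In both cases $\delta[t,r]<\xi[t,r]$. As $1_S-w=\sigma(\xi-\delta)$, the vector $w$ is a certificate.

*Step 3: Such coalitions are frequent.* Let $\mathcal A$ be the set of regular, front-loaded, $\eta/2$-close half coalitions. We show that a uniformly random half coalition lies in $\mathcal A$ with probability at least

$$q=2^{-L-4}j_0^{-10T}.\tag{2}$$

Let $X$ be a standard Gaussian vector in $U$. Translating a point of $Z$ by $\Pi h$ multiplies the Gaussian density by at least $\exp(-\sqrt{2L}\,\|h\|-\|h\|^2/2)\ge1/2$. By Lemma 3,

$$\Pr\big(-\Pi(X+h)\in Z\big)\ge2^{-L-2}.\tag{3}$$

Define $\hat X\in U$ by requiring $\theta r+\sigma\hat X[t,r]=\lfloor\theta r+\sigma X[t,r]\rfloor$ at every cut. Then $\sigma|\hat X(I)-X(I)|\le1$ on each band, and so

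$$\|\hat X-X\|^2\le Cj_0^{-3}\le\eta^2/4.\tag{4}$$

Call a possible value $f$ of $\hat X$ *moderate* if $|f(I)|\le j^{1/4}|I|^{1/2}$ on every band $I$, where $j$ is the label of $I$. We claim that

$$\Pr(\bar\xi=f)\ge\tfrac12\Pr(\hat X=f)\qquad\text{for moderate }f.\tag{5}$$

Let $B_b(y)$ be the probability that a binomial $(b,\theta)$ variable equals $\theta b+y$. Let $\phi_b$ be the centered normal density with variance $\sigma^2b$. Then

$$\Pr(\bar\xi=f)=B_k(0)^{-T}\prod_IB_{|I|}(\sigma f(I)).$$

The partial sums of $\sigma X$ at the cuts have joint density $\phi_k(0)^{-T}\prod_I\phi_{|I|}(\sigma X(I))$. The probability $\Pr(\hat X=f)$ is the integral of this density over a unit cube.

For large $b$, Stirling's formula gives

$$\big|\log\big(B_b(y)/\phi_b(y')\big)\big|\le C\lambda^3/\sqrt b$$

whenever $1\le\lambda\le b^{1/16}$, $|y|\le\lambda\sqrt b$, $|y'-y|\le1$ and $\theta b+y$ is an integer. Take $\lambda=j^{1/4}$ on each band. The errors total at most $C\sum_{j\ge j_0}j^{-5/4}+Ck^{-1/2}\le\log2$. This proves (5).

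By Hoeffding's (1963) inequality for sampling without replacement, $|S\cap I'|$ differs from $\theta|I'|$ by more than $d$ with probability at most $2\exp(-2d^2/|I'|)$. Hence

$$\Pr(S\text{ is irregular on a given band with label }j)\le2j^5e^{-\sqrt j/3}.\tag{6}$$

The same bound applies to a failure of moderation of $\hat X$ on that band, because $X(I)$ is centered normal with variance at most $|I|$. For large $\Lambda$, the sum of these bounds over all bands is at most $2^{-L-5}$.

By (3)–(6), the coalition $S$ is regular and $\eta/2$-close with probability at least

$$\tfrac12\big(2^{-L-2}-2^{-L-5}\big)-2^{-L-5}\ge2^{-L-4}.$$

Now rotate the membership pattern cyclically within each of the $2T$ end bands. This preserves the uniform distribution, regularity and closeness. At least one of the $j_0^{10T}$ combined rotations is front-loaded: start each end band just after a minimum of the partial sums of $\xi-\bar\xi$ on it. This proves (2).

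*Step 4: One sample serves all rankings and all vectors.* Draw $m=Dn$ half coalitions independently and uniformly. Here $D=\lceil\Lambda'L^2/q\rceil$, and $\Lambda'$ is a large constant depending only on $T$. Call a band *shallow* if its label is at most $k^{1/10}$, and *deep* otherwise. The shallow bands include the end bands and contain at most $2T\sqrt k$ agents.

For a fixed ranking, (6) shows that a draw is irregular on some deep band with probability at most $\exp(-k^{1/20}/4)$. The probability that, for some ranking, this happens to at least $qm/2$ draws is therefore at most

$$(k!)^T\,2^m\exp(-qmk^{1/20}/8)\longrightarrow0.\tag{7}$$

For the remaining conditions, we enlarge each $\mathcal A$ to an event of a simple form. Let $P$ be an $L\times n$ matrix whose rows are an orthonormal basis of $V$. On $\mathcal A$ we have $\|P\xi\|\le\sqrt{2L}+1<2L$. Divide $[-2L,2L)^L$ into half-open cubes of side $\eta/(2L)$, using $G=128L^3+1$ thresholds in each coordinate. Let $Y$ be the union of the cubes that contain $P\xi$ for some member of $\mathcal A$. Among half coalitions, define

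$$\mathcal R=\{S:\ S\text{ is front-loaded and regular on shallow bands, and }P\xi\in Y\}.$$

Then $\mathcal R\supset\mathcal A$. Every member of $\mathcal R$ is $\eta$-close, since the cubes have diameter at most $\eta/2$.

We count the subsets of $2m$ given half coalitions that $\mathcal R$ can cut out as the ranking and the $z_i$ vary.

- There are at most $n^{2T\sqrt k}$ ways to fill the shallow ranks.
- There are at most $2^{G^L}$ sets $Y$.
- Each row of $P$ enters through $2mG$ comparisons with thresholds. By Sauer's lemma for homogeneous half-spaces in $\mathbb R^{n+1}$, these have at most $(2emG/(n+1))^{n+1}$ joint outcomes.

Consequently,

$$\log\Delta\le nL\log(2eDG)+o(n).$$

We have $\log(2eDG)\le\log\Lambda'+CL$, whereas $qm/16\ge\Lambda'L^2n/16$. So $4\Delta e^{-qm/16}\to0$ if $\Lambda'$ is large.

By the relative deviation bound and (7), some sample has both of the following properties. Every $\mathcal R$ contains at least $qm/2$ draws. For every ranking, fewer than $qm/2$ draws are irregular on a deep band.

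For each ranking and each list $(z_i)$, some draw is therefore regular, front-loaded and $\eta$-close. It has a certificate by Step 2. Finally, $m\le C_TL^{20T+2}2^Lk$. ∎

### Proof of Theorem 1

Take the family described after the theorem, and let $x$ be feasible and outside the core. If $x$ is not exact, $N_k$ blocks it. If it is exact but lacks equal treatment, Propositions 3 and 4 apply.

It remains to consider an exact equal-treatment allocation, with bundles $x_t$, blocked by a coalition of profile $s$. Add $k-\max_ts_t$ agents of each type and let them keep their bundles. The added group consumes exactly its endowment, so the enlarged coalition still blocks. We may thus assume that $\max_ts_t=k$. Either the coalition is $N_k$, or $s=k\mathbf 1-ga$ for some $a\in A_T(k)$ and some integer $g\ge1$.

In the second case, let $y_t$ be the average blocking bundle of type $t$, with $y_t=x_t$ if $s_t=0$. In a coalition of profile $k\mathbf 1-a$, give each member of type $t$ the bundle

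$$\frac{s_ty_t+(g-1)kx_t}{g(k-a_t)}.$$

This is a convex combination of $y_t$ and $x_t$. By (Q), all members are weakly better off, and some type is strictly better off. The total net trade is $g^{-1}\sum_ts_t(y_t-e_t)\le0$. So this coalition blocks.

For $T=2$, each coalition in the family $\mathcal K$ has at least $n/3$ members. Assign the premises one at a time, each to a member who currently holds the fewest. Nobody receives more than $3|\mathcal K|/n+1=O(L^{42}2^L)$. ∎

### Proof of Theorem 2

Combine Proposition 2 with the corresponding part of Proposition 1. The economy of Proposition 1(i) depends on neither $k$ nor $\varepsilon$. ∎

### Proof of Theorem 3

**(i)** *Step 1: The economy.* Choose $\alpha,\beta\in\mathbb R^T$ orthogonal to $\mathbf 1$, with all $\alpha_t\ne0$, such that

$$(s\cdot\alpha)(a\cdot\beta)\ne(s\cdot\beta)(a\cdot\alpha)\tag{8}$$

whenever $s,a,\mathbf 1$ are linearly independent integer vectors. This excludes only countably many proper algebraic sets. Since $T\ge3$, it forces $\alpha$ and $\beta$ to be linearly independent. Rescale them so that $\alpha$ is small and $|\beta_t|<|\alpha_t|$ for all $t$. Define

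$$z_t(\lambda)=(\alpha_t+\lambda\beta_t)\,(\lambda+1,\ \lambda-1),$$

$$Me_t=\frac t{T+1}\mathbf 1-z_t(0),\qquad Mx_t(\lambda)=Me_t+z_t(\lambda).$$

The endowments are positive, and $\sum_tz_t(\lambda)=0$. Both coordinates of $z_t'(0)=(\alpha_t+\beta_t,\alpha_t-\beta_t)$ have the sign of $\alpha_t$. For a small $\lambda_0\in(0,1)$, the sets $\{Mx_t(\lambda):|\lambda|\le\lambda_0\}$ are therefore short, strictly monotone arcs through distinct points of the diagonal.

Join $0$, these arcs and $\mathbf 1$ in increasing order by segments. This gives a path with bounded $\psi$. By Lemma 2, one admissible utility pins every $x(\lambda)$ with $|\lambda|\le\lambda_0$, and all their replicas.

*Step 2: Indispensable profiles.* Take $a\in A_T(k)$ with

$$|a\cdot\alpha|<\lambda_0|a\cdot\beta|,\tag{9}$$

and put $\lambda=-(a\cdot\alpha)/(a\cdot\beta)$. At the replica of $x(\lambda)$, a coalition of profile $s$ has

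$$M(x(S)-e(S))=\big(s\cdot(\alpha+\lambda\beta)\big)(\lambda+1,\ \lambda-1).$$

This vanishes if $s\in\operatorname{span}(a,\mathbf 1)$. Otherwise, by (8), the coalition is in deficit.

Let $t_0$ maximize $a_t$. Among feasible allocations of $E$, let $x^\nu$ maximize the utility of type $t_0$ subject to giving each other type $t$ utility at least $u(x_t(\lambda))-1/\nu$. For large $\nu$, these constraints bind at every maximizer, since any slack could be transferred to $t_0$. Thus $x^\nu$ is Pareto optimal. By (Q), no balanced coalition blocks its replica. Lemma 1(a) gives $x^\nu\to x(\lambda)$.

A coalition of profile $a_{t_0}\mathbf 1-a$ is nonempty and has no member of type $t_0$. It blocks the replica of $x^\nu$ by consuming the bundles $x_t(\lambda)$. By Lemma 1(b), every covering must therefore contain an unbalanced coalition with profile in $\operatorname{span}(a,\mathbf 1)$.

*Step 3: Counting.* An unbalanced profile lies in only one such plane, and each plane contains at most two elements of $A_T(k)$.

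Condition (9) defines a nonempty open cone that is invariant under adding multiples of $\mathbf 1$. It therefore meets some facet of $\mathbb R_+^T$ in a cone of dimension $T-1\ge2$. Primitive lattice points have positive density in that cone, so the number of $a\in A_T(k)$ satisfying (9) is of order $k^{T-1}$. This proves the bound for large $k$. Since $\mu(E_k)\ge1$, reducing $c$ covers the remaining $k$.

**(ii)** For $y\in\mathbb R^T$, write $\bar y$ for the mean of its coordinates and $\tilde y=y-\bar y\mathbf 1$. Put $\rho=1/(4T)$ and

$$v_\varepsilon(y)=(1-\varepsilon)\big(\bar y-\rho\|\tilde y\|\big)+\varepsilon\Big(\frac1T\sum_l\sqrt{y_l}\Big)^2.$$

On $\mathbb R^T_+$, this function is concave, strictly increasing and homogeneous of degree one, with $v_\varepsilon(\mathbf 1)=1$. For $0<\varepsilon<1$, its concavity is strict between nonproportional bundles. Hence $u=\sqrt{v_\varepsilon}$ is admissible, strictly concave and homothetic. Let $e_t$ be the $t$-th unit vector.

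For $a\in A_T(k)$ and a small $\eta>0$, put $p=\mathbf 1/T+(\rho+\eta)\tilde a/\|\tilde a\|\gg0$. Giving each type-$t$ agent the bundle $p_t\mathbf 1$ defines an exact allocation. As in Liu's blocking criterion, a coalition of profile $s$ blocks it exactly when $v_\varepsilon(s)>s\cdot p$. Necessity follows from superadditivity. For sufficiency, divide the coalition's endowment in proportion to the $p_t$.

Balanced coalitions have $v_\varepsilon(s)=s\cdot p$ and do not block. For the others,

$$v_0(s)-s\cdot p=-\rho\|\tilde s\|-(\rho+\eta)\frac{\tilde a\cdot\tilde s}{\|\tilde a\|}.$$

This is positive if $\tilde s$ is a positive multiple of $-\tilde a$, as happens for $s=k\mathbf 1-a$. For small $\eta$, it is negative for every other unbalanced profile. There are finitely many pairs $(a,s)$, so one $\eta$ serves for all of them, and all the signs persist for one small $\varepsilon>0$.

Every covering thus contains, for each $a\in A_T(k)$, a coalition whose $\tilde s$ points in the direction of $-\tilde a$. These directions are distinct, so $\mu(E_k)\ge\Phi_T(k)$. ∎
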